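\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{\LARGE \bf
Lyapunov Functions Attain the Rational Rate Performance\\
on Closed, Strictly Invariant Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Rational stability bounds the solutions of an ordinary differential equation by an algebraically decaying function with prescribed power $p$, rate $k$, and gain $M$. Jagt and Peet showed that, on any forward invariant region, every rate strictly below $k$ is certified by a continuous Lyapunov function. For vector fields that are locally Lipschitz away from the origin, this paper shows that $k$ itself is certified, with the same gain, on the whole space and on every closed, strictly invariant region. For $M>1$, the losses that suffice on all forward invariant regions are characterized by an integral test: $\dot V\leq-kV^2+\epsilon V^3$ can always be achieved, but $V^3$ cannot in general be replaced by a higher power. Examples show that a certificate of rate $k$ may have to be nondifferentiable, and that the global result fails for exponential stability. Finally, a hierarchy of Sum-of-Squares (SOS) programs is shown to converge to the true rate performance when $M>1$, the field is polynomial with no terms of degree $p$ or less, and the region is a compact, basic semialgebraic, forward invariant neighborhood of the origin.
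\end{abstract}

\section{Introduction}

A Lyapunov function for a nonlinear ordinary differential equation (ODE) proves convergence to an equilibrium, and the constants in its defining inequalities bound the speed of that convergence. When the linearization is not Hurwitz, no exponential bound is available, and a common substitute is \emph{rational stability}~\cite{bacciotti,jammazi}. In the quantitative form used in~\cite{source}, solutions starting in a region $G$ must satisfy
\begin{equation}\label{eq:rational}
 \norm{x(t)}^p\leq M\frac{\norm{x(0)}^p}{1+kt\norm{x(0)}^p},\qquad t\geq0,
\end{equation}
for a given power $p>0$, rate $k>0$, and gain $M\geq1$. If $G$ is forward invariant, this bound follows from the existence of a continuous function $V$ on $G$ with
\begin{equation}\label{eq:LF}
 M^{-1}\norm{x}^p\leq V(x)\leq\norm{x}^p,\qquad \dot V(x)\leq-kV(x)^2.
\end{equation}

Several converse results are known. Those in~\cite{bacciotti,jammazi}, and the recent time-varying result in~\cite{narter}, do not preserve the constants. Gr\"une~\cite{grune} showed that a decay estimate generated by a scalar ODE is represented exactly by a possibly discontinuous function, and up to an arbitrarily small loss by a continuous one. Jagt and Peet~\cite{jagt} developed this into a general theory of rate performance, which includes conditions for differentiability. For rational stability, their main theorem~\cite[Thm.~8]{source} states that~\eqref{eq:rational} yields a continuous solution of~\eqref{eq:LF} once $k$ is replaced by any $\bar k<k$.

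Two questions remain. First, is the reduction from $k$ to $\bar k$ needed, and if so, how small can it be made? Second, can the best rate be computed by convex optimization? The affine conditions tested in~\cite{source,jagt} may lose a factor of $M$.

Our main result, Thm.~\ref{thm:exact}, answers the first question for vector fields that are locally Lipschitz away from the origin. No reduction is needed if $G=\R^n$, or more generally if $G$ is closed and solutions enter its interior immediately. The function used in~\cite{grune,source} is built from the future of each solution and can be discontinuous at rate $k$, even for a planar cubic field. We use the past of the solution instead. In the terminology of Willems~\cite{willems}, this replaces an available storage by a required supply. The work lies in proving continuity, and on unbounded regions this rests on the fact that $\dot y=-ky^2$ reduces a large state by a factor $M$ in a very short time.

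On arbitrary forward invariant regions some loss is unavoidable, but much less than a fixed fraction of the rate. Under the hypotheses of~\cite[Thm.~8]{source}, and for $M>1$, Thm.~\ref{thm:loss} shows that $\dot V\leq-\sigma(V)$, with $\sigma$ continuous and $0<\sigma(v)\leq kv^2$, can be achieved for all systems and regions if and only if
\begin{equation}\label{eq:lag}
 \Lambda(\sigma):=\int_0^1\Big(\frac1{\sigma(v)}-\frac1{kv^2}\Big)dv
\end{equation}
is infinite. The earlier theorem is the case $\sigma(v)=\bar kv^2$. For $M>1$ and $n\geq2$, Thm.~\ref{thm:laws} then identifies the locally Lipschitz decay laws for which a global converse without loss holds. They include rational and finite-time decay, but not exponential decay.

For the second question, we use the fact that~\eqref{eq:LF} is linear in $1/V$. We consider $M>1$, polynomial fields with no terms of degree $p$ or less, and compact, basic semialgebraic, forward invariant neighborhoods of the origin. In this setting, Thm.~\ref{thm:SOS} gives SOS programs whose values converge to the best rate. Our treatment of the origin follows Ahmadi and El Khadir~\cite{ahmadi}, who obtained rational Lyapunov functions for homogeneous fields by polynomial approximation on the sphere.

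\section{Problem Formulation and Methodology}

\subsection{Notation}

We write $\R_+:=[0,\infty)$, $\norm{\cdot}$ for the Euclidean norm, and $A_*:=A\setminus\{0\}$ for $A\subseteq\R^n$. The solution map of $\dot x=f(x)$ is $\phi(x,t)$. As in~\cite{source}, solutions from the region under discussion are assumed to exist uniquely for $t\geq0$, with $\phi$ continuous in $(x,t)$. A solution that reaches the origin remains there.

We call $f:\R^n\to\R^n$ \emph{regular} if $f(0)=0$ and $f$ is locally Lipschitz on $\R^n_*$. A regular field generates a local flow on $\R^n_*$, and $\phi(x,-t)$ always refers to this flow.

A set $G$ is \emph{forward invariant} if $\phi(G,t)\subseteq G$ for all $t\geq0$. It is \emph{strictly invariant} if, in addition, $\phi(G,t)\subseteq\intr G\cup\{0\}$ for all $t>0$. For continuous $V$, the symbol $\dot V(x)$ denotes the upper right Dini derivative of $t\mapsto V(\phi(x,t))$ at $t=0$.

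\subsection{Problem Formulation: Attaining the Rate Performance}

Fix $p>0$ and $M\geq1$. Since we will compare $kv^2$ with slower dissipation rates, we allow any continuous $\rho:(0,\infty)\to(0,\infty)$, which we call a \emph{decay law}. Let $\beta_\rho(y,t)$ be the solution map of $\dot y=-\rho(y)$, stopped if it reaches $0$.

\begin{defn}
The field $f$ is \textbf{$\rho$-stable} on $G$ if
\[
 \norm{\phi(x,t)}^p\leq M\beta_\rho(\norm{x}^p,t),\qquad\forall x\in G,\ t\geq0.
\]
For $\rho(v)=kv^2$ this is~\eqref{eq:rational}, and $f$ is then \textbf{rationally stable} with power $p$, rate $k$, and gain $M$. The supremum $k^\star$ of such rates is the \textbf{rate performance} of $f$ on $G$.
\end{defn}

\begin{defn}
For forward invariant $G$, a \textbf{$\rho$-certificate} on $G$ is a continuous $V:G\to\R_+$ such that $M^{-1}\norm{x}^p\leq V(x)\leq\norm{x}^p$ on $G$ and $\dot V\leq-\rho(V)$ on $G_*$. For $\rho(v)=kv^2$ this is~\eqref{eq:LF}, and we call $V$ a \textbf{certificate of rate $k$}.
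\end{defn}

If $0<k^\star<\infty$, then~\eqref{eq:rational} holds at $k=k^\star$ by taking limits. Our problem is to decide whether a certificate of this rate exists. Section~\ref{sec:LF} recasts the problem in linear form and proves the converse theorems. Section~\ref{sec:SOS} derives SOS programs from the same linear form. Section~\ref{sec:examples} contains the examples which show where the converse theorems cannot be improved.

\section{A Lyapunov Characterization of Rational Stability Without Loss in Rate}\label{sec:LF}

\subsection{A Linear Form of the Sufficient Conditions}

We first change variables so that the comparison system moves at unit speed. Given $\rho$, let $\Theta$ be an antiderivative of $-1/\rho$, and for $x\neq0$ set
\[
 \ell(x):=\Theta(\norm{x}^p),\qquad u(x):=\Theta(\norm{x}^p/M).
\]
The function $\Theta$ is decreasing, and $\Theta(\beta_\rho(y,t))=\Theta(y)+t$ as long as $\beta_\rho(y,t)>0$. Hence $\rho$-stability on $G$ is equivalent to
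\begin{equation}\label{eq:linear}
 \ell(x)+t\leq u(\phi(x,t))
\end{equation}
for all $x\in G$ and $t\geq0$ with $\phi(x,t)\neq0$. The gap between the two bounds is
\[
 u(x)-\ell(x)=\Gamma_\rho(\norm{x}^p),\qquad
 \Gamma_\rho(v):=\int_{v/M}^v\frac{dy}{\rho(y)}.
\]
For $\rho(v)=kv^2$ we take $\Theta(v)=1/(kv)$, so that
\begin{equation}\label{eq:rational_gap}
 \ell(x)=\frac1{k\norm{x}^p},\quad u=M\ell,\quad \Gamma_\rho(v)=\frac{M-1}{kv}.
\end{equation}

\begin{lem}\label{lem:linear}
Let $G$ be forward invariant. The relation $U=\Theta\circ V$ is a bijection between $\rho$-certificates $V$ on $G$ and continuous functions $U:G_*\to\R$ satisfying
\begin{equation}\label{eq:U}
 \ell\leq U\leq u,\qquad U(\phi(x,t))\geq U(x)+t,
\end{equation}
the latter whenever $t\geq0$ and $\phi(x,t)\neq0$. If such a $U$ exists, then $f$ is $\rho$-stable on $G$.
\end{lem}

\begin{proof}
The bounds on $U$ are equivalent to those on $V$, and they make $V$ continuous at the origin with $V(0)=0$. Since $\Theta'=-1/\rho$, the inequality $\dot V\leq-\rho(V)$ says that the lower right Dini derivative of $U$ along solutions is at least $1$. For continuous $U$, this is equivalent to the growth condition in~\eqref{eq:U}. Finally, \eqref{eq:U} gives $\ell(x)+t\leq U(\phi(x,t))\leq u(\phi(x,t))$, which is~\eqref{eq:linear}.
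\end{proof}

The last assertion is the known sufficiency result~\cite[Thm.~5]{source}, \cite[Thm.~15]{jagt}. We now turn to necessity.

\subsection{Necessary Lyapunov Conditions at the Prescribed Rate}

Any solution of~\eqref{eq:U} satisfies $U(x)\geq\ell(\phi(x,-t))+t$ as long as the backward solution stays in $G$. This suggests maximizing over the past. To avoid a jump where a backward solution leaves $G$, we let it continue into a larger set at the price of a penalty.

\begin{lem}\label{lem:backward}
Let $f$ be regular and $\rho$-stable on a forward invariant set $H$. Let $G\subseteq H$ be closed and forward invariant, with
\begin{equation}\label{eq:enter}
 \phi(G,t)\subseteq\intr H\cup\{0\},\qquad\forall t>0.
\end{equation}
If $G$ is bounded or $\liminf_{v\to\infty}\Gamma_\rho(v)=0$, then there exists a $\rho$-certificate on $G$. If $G$ is a compact subset of $\intr H$, it can be chosen locally Lipschitz on $G_*$.
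\end{lem}

\begin{proof}
Let $O:=\intr H$. The flow maps on $\R^n_*$ are open, so a solution from $O$ stays in $O$ while it is nonzero. Define $\pi:=0$ on $G$, $\pi:=\infty$ outside $G\cup O$, and
\[
 \pi(y):=\frac{\dist(y,G)}{\min\{1,\dist(y,\R^n\setminus O)\}},\qquad y\in O,
\]
where $\dist(y,\emptyset)=\infty$. Then $\pi$ is locally Lipschitz on $O$ and $\pi\geq\dist(\cdot,G)$. Since $G$ is closed, $\pi$ tends to $\infty$ at each point outside $G\cup O$. Thus $\pi$ is lower semicontinuous on $\R^n$.

For $x\in G_*$ and all $t\geq0$ for which $\phi(x,-t)$ exists, set
\begin{align*}
 P(x,t)&:=\sup_{0\leq s\leq t}\pi(\phi(x,-s)),\\
 h(x,t)&:=\ell(\phi(x,-t))+t-P(x,t),
\end{align*}
and let $U(x):=\sup_t h(x,t)$.

We first verify~\eqref{eq:U}. We have $h(x,0)=\ell(x)$. If $P(x,t)<\infty$, the arc $\phi(x,[-t,0])$ lies in $H$, and~\eqref{eq:linear} gives
\begin{equation}\label{eq:h}
 h(x,t)\leq u(x)-P(x,t).
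\end{equation}
Hence $\ell\leq U\leq u$. Because $\pi$ vanishes on the forward invariant set $G$, we have $h(\phi(x,\tau),t+\tau)=h(x,t)+\tau$ whenever $\tau\geq0$ and $\phi(x,\tau)\neq0$. This yields the growth condition.

Next, we prove lower semicontinuity at $x\in G_*$. Suppose $t>0$ and $P(x,t)<\infty$. Then $\phi(x,-t)\in G\cup O$, so~\eqref{eq:enter} and the invariance of $O$ give $\phi(x,-s)\in O$ for all $s\in[0,t)$. For each such $s$, the function $h(\cdot,s)$ is therefore defined and continuous near $x$, and
\[
 \liminf_{x'\to x}U(x')\geq h(x,s)\geq\ell(\phi(x,-s))+s-P(x,t).
\]
Letting $s\uparrow t$ shows that the limit inferior is at least $h(x,t)$. The same is true for $t=0$, since $U\geq\ell$. Taking the supremum over $t$ proves the claim.

We now prove upper semicontinuity. Let $x_j\to x$ in $G_*$, with $U(x_j)$ convergent, and let $\epsilon>0$. Choose $t_j$ with $h(x_j,t_j)\geq U(x_j)-\epsilon$. By~\eqref{eq:h},
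\[
 P(x_j,t_j)\leq u(x_j)-\ell(x_j)+\epsilon,
\]
and the right side is bounded. If $G$ is bounded, it follows that all arcs $\phi(x_j,[-t_j,0])$ lie in one ball $\{\norm{y}\leq R\}$. Otherwise, choose $R>\sup_j\norm{x_j}$ with $\Gamma_\rho(R^p)\leq\epsilon$. If the $j$th arc leaves this ball, let $s_j<t_j$ be the first time with $\norm{\phi(x_j,-s_j)}=R$. Applying~\eqref{eq:linear} from $\phi(x_j,-t_j)$ over time $t_j-s_j$ gives
\begin{align*}
 \ell(\phi(x_j,-t_j))+t_j&\leq u(\phi(x_j,-s_j))+s_j\\
 &\leq\ell(\phi(x_j,-s_j))+s_j+\epsilon.
\end{align*}
As $P$ is nondecreasing in time, $h(x_j,s_j)\geq h(x_j,t_j)-\epsilon$, and we replace $t_j$ by $s_j$. In both cases the arcs now lie in the ball, and $h(x_j,t_j)\geq U(x_j)-2\epsilon$.

By~\eqref{eq:linear}, each point $y$ of the $j$th arc satisfies $\norm{y}^p\geq\norm{x_j}^p/M$, and $t_j\leq u(x_j)-\Theta(R^p)$. The arcs thus have bounded duration and lie in one compact subset of $\R^n_*$. Pass to a subsequence with $t_j\to t$. By continuous dependence, $\phi(x,-t)$ exists, and each point of $\phi(x,[-t,0])$ is a limit of points of the arcs. Lower semicontinuity of $\pi$ gives $P(x,t)\leq\liminf_jP(x_j,t_j)$. Therefore
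\[
 \lim_jU(x_j)\leq h(x,t)+2\epsilon\leq U(x)+2\epsilon.
\]
Hence $U$ is continuous, and Lem.~\ref{lem:linear} provides the certificate.

Finally, let $G\subseteq O$ be compact, so that the sublevel sets of $\pi$ are compact subsets of $O$. Only times with $h(x,t)\geq\ell(x)$ affect $U(x)$. For $x$ near a given $x_0\in G_*$, the estimates above place the corresponding arcs in one compact set $C\subseteq O_*$ and bound their duration. The functions $f,\ell,\pi$ are Lipschitz on a compact neighborhood of $C$ in $O_*$. Gr\"onwall's inequality then gives a constant $L$ such that $h(x',t)\geq h(x,t)-L\norm{x-x'}$ for these times and all $x,x'\in G_*$ close enough to $x_0$. Taking suprema and exchanging $x$ and $x'$ shows that $U$, and hence $\Theta^{-1}\circ U$, is Lipschitz near $x_0$.
\end{proof}

For the rational decay law, the condition on $\Gamma_\rho$ always holds. This gives the main result.

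\begin{thm}\label{thm:exact}
Let $f$ be regular, $p,k>0$, and $M\geq1$.
\begin{enumerate}
\item Let $G$ be closed and strictly invariant, for instance $G=\R^n$. Then $f$ is rationally stable on $G$ with power $p$, rate $k$, and gain $M$ if and only if there is a continuous $V:G\to\R_+$ such that, for all $x\in G$,
\[
 M^{-1}\norm{x}^p\leq V(x)\leq\norm{x}^p,\quad\dot V(x)\leq-kV(x)^2.
\]
\item Let $f$ be rationally stable with these parameters on any forward invariant set $H$. Then such a $V$ exists on every closed, forward invariant $G\subseteq\intr H$. If $G$ is compact, $V$ can be chosen locally Lipschitz on $G_*$.
\end{enumerate}
\end{thm}

\begin{proof}
Sufficiency follows from Lem.~\ref{lem:linear}. By~\eqref{eq:rational_gap}, $\Gamma_\rho(v)\to0$ as $v\to\infty$. Condition~\eqref{eq:enter} holds in Statement~2), and in Statement~1) with $H=G$. Lem.~\ref{lem:backward} gives the rest.
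\end{proof}

On these regions, a finite positive rate performance is therefore attained by a single continuous Lyapunov function. Statement~1) applies to every region $\{g\geq0\}$ with $g\in C^1$ and $\nabla g^Tf>0$ on $\{g=0\}$. In particular, it covers the sublevel sets of positive level on which~\cite[Cor.~10]{source} certifies a positive rate. Subsection~\ref{subsec:kink} shows that ``locally Lipschitz'' in Statement~2) cannot be replaced by ``differentiable''.

\subsection{The Necessary Loss on Arbitrary Invariant Regions}

We next drop both the regularity of $f$ and the conditions on the boundary of $G$. Here we return to the forward construction of~\cite{grune,source} and examine how much slack its continuity requires.

\begin{lem}\label{lem:forward}
Let $f$ be $\rho$-stable on a forward invariant set $G$, and let $\sigma\leq\rho$ be a decay law. Suppose that
\[
 \textnormal{(a)}\ \int_0^1\Big(\frac1\sigma-\frac1\rho\Big)dv=\infty
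 \quad\text{or}\quad
 \textnormal{(b)}\ \liminf_{v\to0}\Gamma_\sigma(v)=0.
\]
Then there exists a $\sigma$-certificate on $G$.
\end{lem}

\begin{proof}
Let $\ell,u$ be the bounds associated with $\sigma$. Since $\sigma\leq\rho$, the field is $\sigma$-stable, so~\eqref{eq:linear} holds. For $x\in G_*$, define
\begin{equation}\label{eq:forward}
 U(x):=\inf\{u(\phi(x,t))-t\mid t\geq0,\ \phi(x,t)\neq0\}.
\end{equation}
Then~\eqref{eq:U} follows from~\eqref{eq:linear} and the semigroup property. Each term in the infimum is defined and continuous near $x$, so $U$ is upper semicontinuous.

For lower semicontinuity, let $x_j\to x$ in $G_*$, with $U(x_j)$ convergent, and let $\epsilon>0$. Choose $y_j=\phi(x_j,t_j)\neq0$ with $u(y_j)-t_j\leq U(x_j)+\epsilon$. In case~(a), $\rho$-stability bounds $t_j$ by the integral of $1/\rho$ from $\norm{y_j}^p/M$ to $\norm{x_j}^p$. Hence
\begin{align*}
 \int_{\norm{y_j}^p/M}^{\norm{x_j}^p}\Big(\frac1\sigma-\frac1\rho\Big)dv
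 &\leq u(y_j)-\ell(x_j)-t_j\\
 &\leq u(x_j)-\ell(x_j)+\epsilon,
\end{align*}
and so $\inf_j\norm{y_j}>0$. In case~(b), choose $0<r<\inf_j\norm{x_j}$ with $\Gamma_\sigma(r^p)\leq\epsilon$. If $\norm{y_j}<r$, take $s_j<t_j$ with $\norm{\phi(x_j,s_j)}=r$. By~\eqref{eq:linear},
\begin{align*}
 u(\phi(x_j,s_j))-s_j&\leq\ell(\phi(x_j,s_j))-s_j+\epsilon\\
 &\leq u(y_j)-t_j+\epsilon,
\end{align*}
and we replace $t_j$ by $s_j$.

In both cases, $\inf_j\norm{y_j}>0$ and $u(y_j)-t_j\leq U(x_j)+2\epsilon$. The times $t_j\leq u(y_j)-\ell(x_j)$ are then bounded, and a subsequence converges to some $t$ with $\phi(x,t)\neq0$. Thus $U(x)\leq u(\phi(x,t))-t\leq\lim_jU(x_j)+2\epsilon$. It remains to apply Lem.~\ref{lem:linear}.
\end{proof}

Condition~(a) says that the solution of $\dot y=-\sigma(y)$ falls arbitrarily far behind that of $\dot y=-\rho(y)$ in time. For rational stability with $M>1$, no weaker condition suffices.

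\begin{thm}\label{thm:loss}
Let $p,k>0$ and $M\geq1$. Let $\sigma(v)\leq kv^2$ be a decay law, and define $\Lambda(\sigma)$ by~\eqref{eq:lag}.
\begin{enumerate}
\item Suppose $\Lambda(\sigma)=\infty$. If $f$ is rationally stable with power $p$, rate $k$, and gain $M$ on any forward invariant set $G$, then there exists a $\sigma$-certificate on $G$.
\item Suppose $\Lambda(\sigma)<\infty$ and $M>1$. Then the conclusion of Statement~1) fails for some regular planar field $f$ and some compact semialgebraic neighborhood $G$ of the origin. The field is polynomial if $p$ is an even integer, and $G$ can be taken inside any given ball about the origin.
\end{enumerate}
\end{thm}

\begin{proof}
Statement~1) is case~(a) of Lem.~\ref{lem:forward}. The example for Statement~2) is constructed in Subsection~\ref{subsec:sharp}.
\end{proof}

The choice $\sigma(v)=\bar kv^2$ recovers~\cite[Thm.~8]{source}. The choice $\sigma(v)=v^2\max\{\bar k,k-\epsilon v\}$, with $0<\bar k<k$ and $\epsilon>0$, also has $\Lambda(\sigma)=\infty$. Under the same hypotheses, a single function therefore satisfies both
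\[
 \dot V\leq-\bar kV^2\qquad\text{and}\qquad\dot V\leq-kV^2+\epsilon V^3.
\]
By Statement~2), when $M>1$ the term $\epsilon V^3$ cannot in general be replaced by $CV^{3+\eta}$ for prescribed $C,\eta>0$.

\subsection{Comparison with Other Decay Laws}

The two constructions together determine which of the decay laws considered in~\cite{grune,jagt} share the global conclusion of Thm.~\ref{thm:exact}, provided the law is locally Lipschitz.

\begin{thm}\label{thm:laws}
Let $n\geq2$, $p>0$, $M>1$, and let $\rho$ be a locally Lipschitz decay law. Every regular field that is $\rho$-stable on $\R^n$ has a $\rho$-certificate on $\R^n$ if and only if
\[
 \inf_{v>0}\int_{v/M}^v\frac{dy}{\rho(y)}=0.
\]
\end{thm}

\begin{proof}
The function $\Gamma_\rho$ is continuous and positive. If its infimum is zero, its limit inferior therefore vanishes at $\infty$ or at $0$. In the first case apply Lem.~\ref{lem:backward} with $G=H=\R^n$, and in the second apply Lem.~\ref{lem:forward} with $\sigma=\rho$. If the infimum is positive, Subsection~\ref{subsec:exp} gives a counterexample.
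\end{proof}

Among the power laws $\rho(v)=kv^a$ with $a\geq0$, the criterion fails only for $a=1$, that is, for exponential stability.

\section{SOS Conditions Converging to the Rate Performance}\label{sec:SOS}

We now turn to computation. To approximate a certificate by polynomials, we need a smooth one that satisfies the bounds strictly, and for this we accept a small loss in rate. Smoothing with a loss is classical~\cite{wilson,teel}. The following version keeps the gain and the region fixed, and it applies in polar coordinates.

\begin{lem}\label{lem:smooth}
On an open subset $D$ of a Euclidean space, let $X$ be a vector field with flow $\psi$, and let $b>0$ and $c$ be functions, all of class $C^q$ with $1\leq q\leq\infty$. Let $K\subseteq D$ be forward invariant for $X$, and define
\begin{align*}
 E(z,s)&:=\exp\Big(-\int_0^sc(\psi(z,\tau))\,d\tau\Big),\\
 I(z,s)&:=\int_0^sb(\psi(z,\tau))E(z,\tau)\,d\tau.
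\end{align*}
Let $M>1$ and $k>0$. Suppose that, for every $z\in K$, we have $I(z,s)\to\infty$ as $s\to\infty$ and
\begin{equation}\label{eq:cocycle}
 1+kI(z,s)\leq ME(z,s),\qquad\forall s\geq0.
\end{equation}
Then, for every $\bar k\in[0,k)$, there is a $C^q$ function $w$ on a neighborhood of $K$ such that
\[
 1<w<M,\qquad\nabla w^TX-cw\geq\bar kb\qquad\text{on }K.
\]
\end{lem}

The proof is given in the Appendix. In the original coordinates, the lemma has the following consequence.

\begin{cor}\label{cor:smooth}
Let $f$ be of class $C^q$ on $\R^n$, $1\leq q\leq\infty$, with $f(0)=0$. Suppose $f$ is rationally stable on a forward invariant set $G$ with power $p$, rate $k$, and gain $M>1$. Then every rate $\bar k\in(0,k)$ has a certificate on $G$ that extends to a $C^q$ function near $G_*$.
\end{cor}

\begin{proof}
Take $D=\R^n_*$, $K=G_*$, $X=f$, $b=\norm{x}^p$, and $c=p\,x^Tf/\norm{x}^2$. Then $E=\norm{x}^p/\norm{\phi(x,s)}^p$ and $I=\norm{x}^ps$, so~\eqref{eq:cocycle} is~\eqref{eq:rational}. The function $V:=b/w$, with $V(0):=0$, satisfies the required bounds, and the derivative of $1/V$ along solutions is $(\nabla w^Tf-cw)/b\geq\bar k$.
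\end{proof}

Now let $p\in\N$, and let $f$ be polynomial with no terms of degree $p$ or less. Let $G=\{x\mid g_i(x)\geq0,\ i=1,\dots,m\}$, with $g_i$ polynomial, lie in the ball $\{\norm{x}\leq R\}$. In the variables $(r,\theta)\in\R\times\R^n$, the expressions
\begin{gather*}
 F:=r^{-p-1}f(r\theta),\qquad\omega:=\theta^TF,\\
 X:=(r\omega,\ F-\omega\theta)
\end{gather*}
are polynomial. We define $\mathcal Lw:=\nabla w^TX-p\omega w$ and
\[
 K:=\{(r,\theta)\mid r\geq0,\ \norm{\theta}=1,\ r\theta\in G\}.
\]
Let $\Sigma_d[K]$ consist of the sums $s_0+\sum_js_jq_j$ in which each $s_j$ is SOS, each term has degree at most $2d$, and the $q_j$ range over $r$, $R^2-r^2$, $\pm(1-\norm{\theta}^2)$, and $g_i(r\theta)$. The polynomial $R^2+1-r^2-\norm{\theta}^2$ is such a sum. Putinar's theorem~\cite{putinar} therefore states that every polynomial which is strictly positive on $K$ belongs to $\Sigma_d[K]$ for some $d$.

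Let $k_d$ be the supremum of all $k$ for which some polynomial $w$ satisfies
\begin{equation}\label{eq:SOSP}
 w-1,\quad M-w,\quad\mathcal Lw-k\ \in\ \Sigma_d[K].
\end{equation}
These constraints are jointly affine in $w$ and $k$, so $k_d$ is the value of one semidefinite program and no bisection is needed.

\begin{thm}\label{thm:SOS}
Let $p$, $f$, and $G$ be as above, with $G$ forward invariant and $0\in\intr G$. Let $M>1$, and suppose the rate performance $k^\star$ of $f$ on $G$ is positive. Then any solution of~\eqref{eq:SOSP} with $k>0$ gives the certificate
\[
 V(x)=\frac{\norm{x}^p}{w(\norm{x},x/\norm{x})},\qquad V(0)=0,
\]
of rate $k$, and $k_d\uparrow k^\star$ as $d\to\infty$. The same holds for $G=\R^n$ if $f$ is homogeneous of degree $p+1$, with the variable $r$ omitted and $K$ the unit sphere.
\end{thm}

\begin{proof}
Write a nonzero solution as $x=r\theta$ with $r=\norm{x}$. Then $(\dot r,\dot\theta)=r^pX$, and hence $\frac d{dt}(r^{-p}w)=\mathcal Lw$. If~\eqref{eq:SOSP} holds with $k>0$, then $U:=r^{-p}w/k$ satisfies~\eqref{eq:U}. Lem.~\ref{lem:linear} shows that $V$ is a certificate and that $k_d\leq k^\star$. Clearly $k_d$ is nondecreasing in $d$.

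For convergence, let $0<k'<\bar k<k<k^\star$. We apply Lem.~\ref{lem:smooth} with $b=1$ and $c=p\omega$. The solutions of $X$ from points of $K$ with $r>0$ are solutions of $f$ in the time variable $ds=r^pdt$, and the sphere $\{r=0,\norm{\theta}=1\}$ is invariant. Thus the compact set $K$ is forward invariant. From an initial point with $r>0$,
\[
 E=r^p/r(s)^p,\qquad I=r^p\,t(s),
\]
so~\eqref{eq:cocycle} is again~\eqref{eq:rational}. Such points are dense in $K$ because $0\in\intr G$, and so~\eqref{eq:cocycle} holds on all of $K$. It gives $E\geq1/M$, whence $I\to\infty$.

We obtain a smooth $w$ near $K$ with $1<w<M$ and $\mathcal Lw\geq\bar k$ on $K$. After multiplying by a cutoff equal to $1$ near $K$, we can approximate $w$ and its gradient uniformly on $K$ by a polynomial $\tilde w$ and its gradient. For a close enough approximation, $\tilde w-1$, $M-\tilde w$, and $\mathcal L\tilde w-k'$ are strictly positive on $K$. Putinar's theorem gives $k_d\geq k'$ for some $d$, and $k'<k^\star$ was arbitrary.

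In the homogeneous case, $F$, $\omega$, $E$, and $I$ do not depend on $r$, and both arguments apply to the field $F-\omega\theta$ on the sphere.
\end{proof}

\section{Examples}\label{sec:examples}

The first three examples prove the negative statements made in Section~\ref{sec:LF}. The last compares~\eqref{eq:SOSP} with the SOS test of~\cite{source}. All are treated analytically. In the plane, $\vartheta$ denotes the polar angle.

\subsection{A Region on Which Loss Is Unavoidable}\label{subsec:sharp}

We prove Statement~2) of Thm.~\ref{thm:loss}. Let $\lambda_i:=M^{-i/p}$, $Q:=\lambda_1x_1^2+\lambda_2x_2^2$, and $N:=Q^{p/2}$. Then
\[
 M^{-1}\norm{x}^p\leq N\leq M^{-1/2}\norm{x}^p,
\]
with equality on the left along the $x_2$-axis and on the right along the $x_1$-axis. For $0<\delta\leq1/M$, put $\nu:=N/\delta$ and
\[
 f(x):=-\frac kpN(1-\nu^2)x+Q^{p/2-1}x_2^2\bmat{-\lambda_2x_2\\ \lambda_1x_1},
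\]
with $f(0)=0$. This field is regular, and polynomial for even $p$. Direct calculation gives
\[
 \dot N=-kN^2(1-\nu^2),\qquad\dot\vartheta=N\sin^2\vartheta.
\]
On $\{0<\nu<1\}$, the function
\[
 T:=\frac1{kN}-\frac{\artanh\nu}{k\delta}
\]
therefore satisfies $\dot T=1$. With $\ell,u$ as in~\eqref{eq:rational_gap}, we have $T\leq u$ and
\[
 \ell-T\leq\frac{\gamma(\nu)}{k\delta},\qquad
 \gamma(\nu):=\artanh\nu-\frac{1-M^{-1/2}}{\nu},
\]
with equality on the $x_1$-axis. The function $\gamma$ increases from $-\infty$ to $\infty$ on $(0,1)$. Define $\nu_0<\nu_1$ by $\gamma(\nu_0)=0$ and $\gamma(\nu_1)=\gamma_1:=M^{1/4}-1$. Let $G:=G_1\cup G_2$, where
\begin{align*}
 G_1&:=\{\nu\leq\nu_0\},\\
 G_2&:=\{x_1\geq0\geq x_2,\ N\geq M^{-3/4}\norm{x}^p,\ \nu\leq\nu_1\}.
\end{align*}
The ellipse $G_1$ and the sector $G_2$ are forward invariant, since $N$ decreases, $\vartheta$ does not decrease, and the $x_1$-axis is invariant. On $G_1$ we have $\ell\leq T\leq u$. On $G_2$ we have $u-T\geq\gamma_1/(kN)\geq\gamma_1/(k\delta)$, and hence $\ell\leq T+\gamma_1/(k\delta)\leq u$. Applying Lem.~\ref{lem:linear} to each piece shows that $f$ is rationally stable on $G$ with power $p$, rate $k$, and gain $M$. Moreover, $\norm{x}^p\leq M\delta\leq1$ on $G$.

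Suppose that $V$ is a $\sigma$-certificate on $G$, and write $\Lambda=\Lambda(\sigma)$. By Lem.~\ref{lem:linear}, the integral of $1/\sigma$ from $V(\phi(x,t))$ to $V(x)\leq1$ is at least $t$. Thus $W:=1/(kV)-T$ satisfies
\[
 W(\phi(x,t))\geq W(x)-\Lambda,\qquad\ell-T\leq W\leq u-T.
\]
Following the solution from the point of the positive $x_1$-axis with $\nu=\nu_1$, we find $W\geq\gamma_1/(k\delta)-\Lambda$ at all points of that half-axis in $G$.

On the other hand, let $x\in G_1$ have $x_1,x_2>0$. Since $\dot N\geq-kN^2$, we have $\int_0^\infty N\,dt=\infty$, so the solution from $x$ reaches the $x_2$-axis. There $u-T=\artanh(\nu)/(k\delta)$, and $\nu\leq\nu(x)$. Consequently,
\[
 W(x)\leq\frac{\artanh\nu(x)}{k\delta}+\Lambda.
\]
By continuity, this also holds on the positive $x_1$-axis in $G_1$. Letting $x\to0$ along the axis gives $\gamma_1/(k\delta)\leq2\Lambda$, which is false for all sufficiently small $\delta$.

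\subsection{A Cubic Field with No Differentiable Optimal Certificate}\label{subsec:kink}

Let $p=2$, $k=1$, $M=2$, and $Q:=x_1^2-x_1x_2+x_2^2$, and consider
\[
 f(x):=-\frac12Qx+x_1x_2\bmat{x_1-2x_2\\ 2x_1-x_2}.
\]
Here $\dot Q=-Q^2$ and $\dot\vartheta=Q\sin2\vartheta$. Each closed quadrant is thus forward invariant, and $T:=1/Q$ satisfies $\dot T=1$. We have $\ell\leq T\leq u$ where $x_1x_2\geq0$, and $\ell\leq\frac32T\leq u$ where $x_1x_2\leq0$. By Lem.~\ref{lem:linear}, $f$ is rationally stable on $\R^2$ with the stated parameters. Thm.~\ref{thm:exact} gives a certificate of rate $1$ on $\R^2$. On each ellipse $\{Q\leq c\}$, it gives one that is locally Lipschitz away from the origin.

Let $V$ be any certificate of rate $1$ on a forward invariant neighborhood $G$ of the origin. We claim that $V$ is not differentiable at any point $x=(a,0)\in\intr G$ with $a>0$. The function $W:=1/V-T$ is nondecreasing along solutions, and
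\[
 -\frac{x_1x_2}{Q\norm{x}^2}=\ell-T\leq W\leq u-T.
\]
Since $\int_0^\infty Q\,dt=\infty$, every solution from $\{0<x_2<x_1\}$ reaches the diagonal, where $u=T$. Hence $W\leq0$ on this sector, and continuity together with the lower bound gives $W(x)=0$. For small $t\geq0$, the smooth function $L_t(y):=(\ell-T)(\phi(y,-t))$ satisfies $L_t\leq W$ near $x$, with equality at $x$. If $W$ were differentiable at $x$, all the gradients $\nabla L_t(x)$ would coincide. Write $\phi(x,-t)=(a_t,0)$. On the axis, $\dot x_1=-\frac12x_1^3$ and $\partial f_2/\partial x_2=\frac32x_1^2$, so the variational equation gives $\partial\phi_2(x,-t)/\partial x_2=(a/a_t)^3$. Therefore $\partial L_t(x)/\partial x_2=-a^3/a_t^6$, which varies with $t$. This proves the claim.

It follows that Cor.~\ref{cor:smooth} does not extend to $\bar k=k$. This example also shows why the backward construction is needed. The forward function~\eqref{eq:forward} at rate $1$ equals $2T$ on the positive $x_1$-axis and is at most $T$ on the adjacent sector, so it is discontinuous.

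\subsection{Failure of the Global Converse for Exponential Decay}\label{subsec:exp}

We complete the proof of Thm.~\ref{thm:laws}. Suppose $\Gamma_0:=\inf\Gamma_\rho>0$. Let $\chi:\R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $r=\norm{x}>0$, set
\begin{gather*}
 \zeta:=-\frac{x_1}r\log\Big(1+\frac1r\Big),\qquad a:=r^pM^{-\chi(\zeta)},\\
 T:=\Theta(a)-\Gamma_0\chi(x_1).
\end{gather*}
With $\kappa:=-\chi'(\zeta)\,x_1\log M/(r(1+r))\geq0$, we find
\[
 -x^T\nabla T=(p+\kappa)\frac a{\rho(a)}+\Gamma_0x_1\chi'(x_1)>0.
\]
The field $f(x):=x/(x^T\nabla T)$, with $f(0)=0$, is thus regular. Its solutions move inward along rays, with $\dot T=1$. We have $\ell\leq T\leq u$ on $\{x_1\leq0\}$, and $\ell\leq T+\Gamma_0\leq u$ on $\{x_1>0\}$. Hence~\eqref{eq:linear} holds on every ray, and $f$ is $\rho$-stable on $\R^n$.

Let $U$ satisfy~\eqref{eq:U}, so that $U-T$ is nondecreasing along solutions. On a ray with $x_1<0$, we have $T=u\geq U$ near the origin, and so $U\leq T$ on the whole ray. On a ray with $x_1>0$, we have $T+\Gamma_0=\ell\leq U$ far from the origin, and so $U\geq T+\Gamma_0$ on the whole ray. Thus $U$ is discontinuous at every nonzero point of $\{x_1=0\}$, and no $\rho$-certificate exists.

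For $\rho(v)=kv$, this field is also Lipschitz near the origin, where $f=-kx/(p+\kappa)$. Indeed, $|x_1|/r\leq2/\log(1+1/r)$ on the support of $\chi'(\zeta)$, which gives $\norm{\nabla\kappa}=O(1/r)$.

\subsection{Comparison of the SOS Conditions}

For $\dot x=-x^3/2$ on $\R$ and $p=2$, solutions satisfy $x(t)^{-2}=x(0)^{-2}+t$, so $k^\star=M$. Program~\eqref{eq:SOSP} attains this value with $w\equiv M$. The test in~\cite[Cor.~10]{source} requires a function $V$ comparable to some $x^{2j}$ with $\dot V\leq-kjVx^2$. Along $x(t)^2=1/(1+t)$, this bounds $(1+t)^{-j}$ by a multiple of $(1+t)^{-kj}$, which forces $k\leq1$. That test therefore loses the full factor $M$ here, at every degree.

Liu and Fitzsimmons~\cite[Thm.~II.2]{liu} give a homogeneous planar cubic field that has no polynomial Lyapunov function, even locally, so the test in~\cite{source} certifies no positive rate for it. Their field does admit a function $Z$ with $e^{-5}\norm{x}^2\leq Z\leq e^5\norm{x}^2$ and $\dot Z=-2\norm{x}^2Z$. Then $e^{-5}Z$ is a global certificate of rate $2$ for $p=2$ and $M=e^{10}$. By Thm.~\ref{thm:SOS}, the values $k_d$ converge to $k^\star\geq2$.

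\section{Conclusion}

For vector fields that are locally Lipschitz away from the origin, rational stability on a closed, strictly invariant region was shown to be equivalent to the existence of a continuous Lyapunov function with the same power, rate, and gain. For $M>1$, an integral test identified the losses that suffice on all forward invariant regions, and a second test identified the locally Lipschitz decay laws that admit a global converse without loss in dimension at least two. The linear form of the conditions also gave a convergent SOS hierarchy under the assumptions of Thm.~\ref{thm:SOS}. That theorem provides no degree bounds and does not cover fields with terms of degree $p$ or less, such as the first example in~\cite{source}. The numerical behavior of the hierarchy has not been examined here.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:smooth}}

The idea is to replace the infimum in~\eqref{eq:forward} by an integral equation, to which the implicit function theorem applies.

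\begin{proof}
Fix $k_1\in(\bar k,k)$. We first construct a smooth $m:D\to(-\infty,M)$ such that
\begin{equation}\label{eq:m}
 \frac{1+k_1I(z,s)}{E(z,s)}\leq m(\psi(z,s)),\qquad\forall z\in K,\ s\geq0.
\end{equation}
In terms of the endpoint $y=\psi(z,s)$, we have $1/E=e(y,s)$, where $e(y,s):=\exp\int_0^sc(\psi(y,-\tau))\,d\tau$, and
\[
 I/E=\int_0^sb(\psi(y,-\tau))\,e(y,\tau)\,d\tau.
\]
Both are continuous in $(y,s)$, with values $1$ and $0$ at $s=0$, and the second is strictly increasing in $s$. Each point of $D$ therefore has a neighborhood $B$ and constants $s_0,\eta>0$ with the following property for $y\in B$. If $s\leq s_0$, the left side of~\eqref{eq:m} is at most $(1+M)/2$. If $s\geq s_0$, then by~\eqref{eq:cocycle} it is at most $M-(k-k_1)I/E\leq M-\eta$. Combining these local bounds with a smooth partition of unity gives $m$.

Next, let $\xi(y):=e^{-1/y}$ for $y>0$ and $\xi(y):=0$ otherwise. Define
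\[
 v(z,a,s):=\frac{a+\bar kI(z,s)}{E(z,s)},
\]
which solves $\partial_sv=\bar kb+cv$ along $\psi(z,s)$ with initial value $a$. For a smooth weight $\mu\geq0$ on $D$, and for $z\in K$ and $a\in\R$, set
\[
 J(z,a):=\int_0^\infty\!\mu(\psi(z,s))\,\xi\big(v(z,a,s)-m(\psi(z,s))\big)\,ds.
\]
By~\eqref{eq:m}, $J(z,1)=0$. We choose $\mu$ so that $J(z,M)>1$ on $K$. To do so, cover $D$ by compact sets $C_i$, and take smooth $\mu_i\geq0$ that are positive on $C_i$ and have locally finite supports. For $a=M$ and weight $\mu_i$, the integrand is positive at $s=0$ for all $z\in C_i$. Its integral over a short time interval thus has a positive lower bound on $C_i$. Rescale $\mu_i$ so that this bound exceeds $1$, and let $\mu:=\sum_i\mu_i$.

Given $z_0\in K$ and $A\geq M$, choose $S$ with $(k_1-\bar k)I(z_0,S)>A$. For $z\in K$ near $z_0$, $a\leq A$, and $s\geq S$, we then have $a+\bar kI\leq1+k_1I$, so the integrand vanishes by~\eqref{eq:m}. Hence $J$ is finite and agrees locally with the integral over $[0,S]$. This truncated integral is a $C^q$ function of $(z,a)$ for $z$ in a full neighborhood of $z_0$ in $D$. Moreover, $\partial_aJ\geq0$, with strict inequality wherever $J>0$. The equation $J(z,w(z))=1$ therefore has a unique solution $w(z)$ for each $z\in K$, and $1<w(z)<M$. By the implicit function theorem, $w$ has a $C^q$ extension near each point of $K$. A partition of unity combines these into a $C^q$ extension to a neighborhood of $K$.

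Finally, the differential equation for $v$ gives
\[
 v\big(\psi(z,\tau),v(z,a,\tau),s\big)=v(z,a,\tau+s),\qquad\tau,s\geq0.
\]
Thus $J(\psi(z,\tau),v(z,w(z),\tau))$ is the part of the integral $J(z,w(z))$ taken over $[\tau,\infty)$, and is at most $1$. It follows that
\[
 w(\psi(z,\tau))\geq v(z,w(z),\tau),
\]
with equality at $\tau=0$. Differentiating from the right at $\tau=0$ yields $\nabla w^TX\geq\bar kb+cw$ on $K$.
\end{proof}

\end{appendices}

\end{document}
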